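\documentclass[11pt,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\calO{\mathcal{O}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}

\title{Dynamic pricing and Bayesian learning from review counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Online platforms summarize reviews by counts and discard their order. When buyers differ in taste, the counts are not a sufficient statistic and beliefs are not a martingale. Bayesian buyers were known to learn in this setting under a separation condition that limits the selection of reviewers. We prove that no such condition is needed once the counts include the visitors who did not buy: a market learns from the counts for every prior if and only if it learns from the full history for every prior. The theorem allows many products, correlated qualities and selection of any strength. It implies that, when every product keeps drawing informative reviews, myopic pricing from the counts earns the full-information profit in the long run. For one product whose visitors are hidden, we give a criterion that separates learning at the optimal rate from no learning. For a good/bad product with monotone selection, we compute the exact exponential speed of learning.
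\end{abstract}

\section{Introduction}

A shopper on an online platform sees how many people liked a product and how many did not. She rarely studies the order in which they spoke. Correa, Mari and Xia \cite{CMX24} analyze static and dynamic pricing in a market where this costs her nothing. Their buyers are identical, so the posterior depends only on the two counts, and the seller's problem can be solved exactly. They single out this property as a main difference between their model and richer ones, in which Bayesian updating is intractable.

The property disappears as soon as tastes differ. A product with a poor reputation is bought only by enthusiasts, and a product with a good reputation is bought by everybody, so the meaning of a like depends on when it was written. This is the \emph{selection effect} \cite{AMMO22}. A Bayesian buyer who sees only counts has to average over all orders, with weights that depend on what each earlier buyer inferred from the earlier counts. She also does not know everything her predecessors knew, so the martingale convergence theorem is unavailable. The literature has worked around this by showing buyers the ordered history \cite{IMSZ19,BPS22}, by using simpler updating rules and fluid approximations \cite{CIMS17,SVZ23}, or by assuming that selection is weak compared with the difference between a good and a bad product \cite{AMMO22}.

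We study the problem with exact Bayesian buyers and no bound on selection. Our main finding is that the order of the reviews is irrelevant to whether learning is guaranteed, while the number of people who declined to buy can be decisive.

\section{Preliminaries}

\subsection{The model}

\paragraph{Products.} There are $n$ products with unit costs $c\in\R^n$. Their unknown quality vector $\theta$ lies in a compact set $Q\subseteq[0,1]^n$. We write $\Delta(Q)$ for the set of probability measures on $Q$, which is compact in the weak topology, and $m_\nu$ for the mean of $\nu\in\Delta(Q)$. The prior $\mu\in\Delta(Q)$ is arbitrary. All norms are Euclidean.

\paragraph{Buyers.} Buyer $t=0,1,2,\dots$ leaves an \emph{outcome} $O_t$ in a finite set $\calO$. The outcome records which product she bought, if any, and which review she wrote, if any. Let $\iota(o)\in\R^n$ be the unit vector of the product bought in outcome $o$, or $0$ if there is no purchase. Let $F_t\in\R^{\calO}$ be the vector of empirical frequencies of $O_0,\dots,O_{t-1}$.

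Buyer $t$ knows $t$ and sees a \emph{display} $S_t$, which is a function of the past outcomes. The two main displays are the \emph{full history} $S_t=(O_0,\dots,O_{t-1})$ and the \emph{counts} $S_t=F_t$. A display \emph{shows the counts} if $F_t$ is a function of $S_t$ for every $t\geq 1$.

\paragraph{Beliefs.} Let $\nu_t$ be the law of $\theta$ given $S_t$. Put
\[
m_t=\E[\theta\mid S_t],\qquad v_t=\E|\theta-m_t|^2 .
\]
Prices, purchases and reviews are summarized by a continuous map $P$ from $Q\times[0,1]^n$ to the distributions on $\calO$:
\begin{equation}\label{eq:model}
\P(O_t=o\mid\theta,O_0,\dots,O_{t-1})=P_o(\theta,m_t).
\end{equation}
The joint law of $\theta$ and the first $t$ outcomes determines $m_t$ by Bayes' rule, so \eqref{eq:model} defines the process uniquely. Our main theorem uses two assumptions.
\begin{itemize}
\item[(A1)] The \emph{demand} $D(m)=\sum_oP_o(\theta,m)\iota(o)$ does not depend on $\theta$, and $D=\nabla W$ on $[0,1]^n$ for a differentiable convex function $W:\R^n\to\R$.
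\item[(A2)] If $D(m)=D(m')$, then $P(\theta,m)=P(\theta,m')$ for all $\theta\in Q$.
\end{itemize}
For one product, (A1) says that demand does not fall when reputation improves. Assumption (A2) is vacuous when $D$ is injective. Neither restricts the size or direction of the selection effect.

\begin{definition}
The market \emph{learns} if $\E|D(m_t)-D(\theta)|\to0$.
\end{definition}

Thus late buyers purchase as if they knew the quality. If $D$ is injective, learning means that $m_t\to\theta$ in probability.

\paragraph{Seller's problem.} The main example is a \emph{random utility market}. Buyers have i.i.d.\ private tastes $\tau\in\R^n$, independent of $\theta$, with a density and a finite mean. At prices $\pi$, a buyer with posterior mean $m$ takes the product that maximizes $m_i+\tau_i-\pi_i$, provided this maximum is positive. She then draws a review from a distribution that may depend on $(i,\theta,\tau,\pi)$ in any measurable way that is continuous in $(\theta,\pi)$. The purchase probabilities are $\nabla G(m-\pi)$, where $G(y)=\E\max\{0,\max_i(y_i+\tau_i)\}$ \cite{M81}. The best one-period profit is
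\[
\Pi(m)=\sup_\pi\,(\pi-c)\cdot\nabla G(m-\pi).
\]
Under \emph{static pricing}, $\pi$ is fixed. Under \emph{myopic pricing}, the seller posts a maximizer $\pi^*(m_t)$. In that case we assume that $\pi^*$ exists and is continuous on $\R^n$. The next proposition is proved in the Appendix.

\begin{proposition}\label{prop:examples}
Consider a random utility market.
\begin{itemize}
\item[(a)] Static pricing satisfies (A1) and (A2), with $W(m)=G(m-\pi)$.
\item[(b)] Myopic pricing satisfies (A1) with $W=\Pi$. It satisfies (A2) if $D$ is injective or if reviews do not depend on prices.
\item[(c)] With logit demand, (A1) and (A2) hold under static pricing, under myopic pricing, and when $n$ single-product sellers post the one-period Nash prices. In each case $W$ is smooth with positive definite Hessian.
\end{itemize}
\end{proposition}

\subsection{Our Results}

In Section~\ref{sec:convex} we prove the main result, Theorem~\ref{thm:main}. Under (A1) and (A2), the market learns from the counts for every prior if and only if it learns from the full history for every prior. In particular, if all products keep selling and reviews are informative at each fixed reputation, the counts reveal the quality. Under Lipschitz conditions the error decays polynomially, uniformly over priors. Myopic pricing from the counts then earns, in the limit, the most that any pricing and disclosure policy can earn.

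In Section~\ref{sec:ratings} we consider one product with likes and dislikes, and we allow the number of visitors to be hidden. Let $H(\theta)$ be the share of likes received by a product that is known to have quality $\theta$. If a better reputation attracts harsher reviewers and $H'>0$, the mean squared error is $O(1/t)$ for every prior, which is the optimal order. If visitors are hidden and $H$ is not nondecreasing on the support of the prior, learning fails. Normal and logistic tastes fall in the first case, and myopic pricing then loses only $O(\log T)$ in $T$ periods. Pareto tastes fall in the second.

In Section~\ref{sec:speed} we take a good/bad product and compute the almost sure exponential speed of learning from the counts, for both directions of selection. The counts are never faster than the full history, and they are exactly as fast unless selection is negative and strong. Section~\ref{sec:extension} extends the main theorem to buyers with private signals.

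We do not determine the best polynomial exponent in the general model, or what happens with hidden visitors in the borderline case $\min H'=0$.

\subsection{The Imitation Connection}

In observational learning with identical agents, an agent can copy a random predecessor, so she does at least as well as the average one. This is the \emph{improvement principle} \cite{BF04,ADLO11}. With different tastes, copying a choice is costly and the principle can fail \cite{LS16}.

Our buyer would instead like to copy the \emph{rule} by which a random predecessor mapped tastes to choices. She cannot see these rules. However, the unknown quality enters their average payoff only through the market shares, and she does see those. Her gain over the average predecessor therefore measures how far the past rules are from her own. Welfare is bounded, so this gain is usually small, and most earlier buyers must have behaved almost as she does. The reviews then come from an essentially fixed population of buyers, and their frequencies can be read at face value.

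\section{Related models}

The closest work is that of Acemoglu, Makhdoumi, Malekian and Ozdaglar \cite{AMMO22}, who study one good/bad product at a fixed price. With the full history they prove learning and find its exponential speed. With summary statistics they show that learning can fail, and they prove it under \emph{strict separation}. This asks that some set of reviews be more likely under one quality than under the other, even when the two are compared at arbitrary, different reputations. Theorem~\ref{thm:main} compares qualities only at the same reputation, as one does for the full history. We discuss their speed for summary statistics after Theorem~\ref{thm:speed}.

Ifrach et al.\ \cite{IMSZ19} prove learning from the ordered history and study pricing, and Boursier et al.\ \cite{BPS22} treat multidimensional quality with the ordered history. Crapis et al.\ \cite{CIMS17} and Shin et al.\ \cite{SVZ23} study pricing through simplified updating and large-market limits. Besbes and Scarsini \cite{BS18} study the biases that arise when buyers rely on an average rating. The model of \cite{CMX24} has no selection effect, so the two displays give the same posterior there.

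Aggregate or unordered histories also appear in observational learning, where information comes from private signals rather than reviews \cite{BF04,CH09,HSW12}. Larson \cite{L15} shows in a Gaussian model that a summary of past actions can make learning very slow. We borrow the notions of stationary and adequate beliefs, and the use of compactness with the improvement principle, from Kartik et al.\ \cite{KLLR24}, whose agents have identical preferences and write no reviews. The new ingredients are the use of market shares to restore that principle for heterogeneous buyers and for sellers, and the use of its slack to control selection.

\section{A Convex Analysis Approach}\label{sec:convex}

For a differentiable convex $W:\R^n\to\R$, let
\[
B(x,y)=W(x)-W(y)-\nabla W(y)\cdot(x-y)\ \ge 0
\]
be its Bregman divergence. Define $r_t=\E B(\theta,m_t)$ and, for $t\ge1$,
\[
\bar r_t=\frac1t\sum_{s<t}r_s,\qquad
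\beta_t=\frac1t\sum_{s<t}\E B(m_t,m_s),\qquad
\bar D_t=\frac1t\sum_{s<t}\nabla W(m_s).
\]
Since $\theta-m_t$ is orthogonal to every function of $S_t$, we have $r_t=\E W(\theta)-\E W(m_t)$. So $r_t$ is the surplus lost by buyer $t$ under static pricing, and the profit lost in period $t$ under myopic pricing.

\begin{lemma}\label{lem:identity}
For every display, every $t\ge1$ and every $\R^n$-valued function $Z$ of $S_t$,
\[
\bar r_t=r_t+\beta_t+\E\big[(Z-\bar D_t)\cdot(\theta-m_t)\big].
\]
\end{lemma}
\begin{proof}
The definition of $B$ gives the standard three-point identity
\[
B(\theta,m_s)=B(\theta,m_t)+B(m_t,m_s)+(\nabla W(m_t)-\nabla W(m_s))\cdot(\theta-m_t).
\]
Average over $s<t$ and take expectations. We may replace $\nabla W(m_t)$ by $Z$, because their difference is a function of $S_t$.
\end{proof}

\begin{definition}
A belief $\nu\in\Delta(Q)$ is \emph{stationary} if $P(\theta,m_\nu)$ is the same for $\nu$-almost all $\theta$. It is \emph{adequate} if $D(\theta)=D(m_\nu)$ for $\nu$-almost all $\theta$.
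\end{definition}

At a stationary belief the next outcome carries no information. At an adequate belief no information would change demand.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). Let $\Phi:\Delta(Q)\to[0,\infty)$ be continuous and zero at all stationary beliefs. For every prior and every display that shows the counts,
\begin{equation}\label{eq:cesaro}
\frac1T\sum_{t<T}\E\,\Phi(\nu_t)\longrightarrow0 .
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] for every prior, the market learns from the full history;
\item[(ii)] for every prior, the market learns from the counts;
\item[(iii)] every stationary belief is adequate.
\end{itemize}
When they hold, the market learns and $\E\,\Phi(\nu_t)\to0$ under every display that shows the counts.
\end{theorem}

\begin{proof}
We use the following fact several times.
\begin{itemize}
\item[(C)] If $u,w\ge0$ are continuous on a compact space and $u=0$ wherever $w=0$, then for every $\epsilon>0$ there is $K_\epsilon$ with $u\le\epsilon+K_\epsilon w$.
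\end{itemize}
It holds because $w$ is bounded away from zero on the compact set $\{u\ge\epsilon\}$. We also note that, for $x,y\in[0,1]^n$,
\begin{equation}\label{eq:zero}
B(x,y)=0\iff D(x)=D(y).
\end{equation}
Indeed, if $B(x,y)=0$ then $x$ minimizes $B(\cdot,y)$ on $\R^n$, and the gradient there is $D(x)-D(y)$. The converse follows from $B(x,y)+B(y,x)=(D(x)-D(y))\cdot(x-y)$.

\emph{Step 1: most past buyers behaved like the current one.} The vector of market shares $Z_t=\frac1t\sum_{s<t}\iota(O_s)$ is a function of $S_t$. By \eqref{eq:model} and (A1), the vectors $\iota(O_s)-D(m_s)$ are martingale differences with second moments at most $1$. Hence $\E|Z_t-\bar D_t|^2\le1/t$. Lemma~\ref{lem:identity} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:improve}
r_t+\beta_t\le\bar r_t+\sqrt{v_t/t}.
\end{equation}
We have $v_t\le n$ and $\bar r_t-\bar r_{t+1}=(\bar r_t-r_t)/(t+1)$. Dividing \eqref{eq:improve} by $t+1$ and summing, we get
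\[
\sum_{t\ge1}\frac{\beta_t}{t+1}\le r_0+\sqrt n\sum_{t\ge1}t^{-3/2}<\infty .
\]
By Kronecker's lemma, $\frac1T\sum_{t=1}^T\beta_t\to0$.

\emph{Step 2: beliefs are nearly stationary.} Let
\[
\Psi(\nu)=\min_{z\in\R^{\calO}}\int|P(\theta,m_\nu)-z|^2\,d\nu(\theta)
\]
be the variance of $P(\cdot,m_\nu)$ under $\nu$. This function is continuous, and its zeros are the stationary beliefs. Put $\bar P_t=\frac1t\sum_{s<t}P(\theta,m_s)$. As in Step 1, \eqref{eq:model} gives $\E|F_t-\bar P_t|^2\le1/t$. Since $F_t$ is a function of $S_t$, we may take $z=F_t$ in $\Psi(\nu_t)$. With Jensen's inequality this yields
\begin{equation}\label{eq:psi}
\E\,\Psi(\nu_t)\le\E|P(\theta,m_t)-F_t|^2\le\frac2t+\frac2t\sum_{s<t}\E|P(\theta,m_t)-P(\theta,m_s)|^2 .
\end{equation}
By \eqref{eq:zero}, (A2) and (C), we have $|P(\theta,x)-P(\theta,y)|^2\le\epsilon+K_\epsilon B(x,y)$ for all $\theta,x,y$. Therefore
\begin{equation}\label{eq:psi2}
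\E\,\Psi(\nu_t)\le 2/t+2\epsilon+2K_\epsilon\beta_t .
\end{equation}
As $\epsilon$ is arbitrary, Step 1 proves \eqref{eq:cesaro} for $\Psi$. Applying (C) to $\Phi$ and $\Psi$ proves it for $\Phi$.

\emph{Step 3: the equivalence.} Assume (iii), and take any display that shows the counts. By \eqref{eq:zero}, the continuous function $\Phi_0(\nu)=\int B(\theta,m_\nu)\,d\nu$ vanishes at stationary beliefs. Since $\E\,\Phi_0(\nu_t)=r_t$, \eqref{eq:cesaro} says that $\bar r_t\to0$. Then \eqref{eq:improve} gives $r_t\to0$ and $\beta_t\to0$. The first limit, with \eqref{eq:zero} and (C), shows that the market learns. The second, with \eqref{eq:psi2} and (C), shows that $\E\,\Phi(\nu_t)\to0$. In particular (i) and (ii) hold.

If (iii) fails, take a prior $\mu$ that is stationary and not adequate. By induction on $t$, under any display the outcomes are independent of $\theta$ and $m_t=m_\mu$. Then $\E|D(m_t)-D(\theta)|$ is a positive constant, so (i) and (ii) fail.
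\end{proof}

The first part of the theorem also covers markets in which a product may stop selling because of a bad reputation. Those who still buy a product are then, on average, right about it.

\begin{corollary}\label{cor:informative}
Assume (A1) and (A2). Suppose that reviews are informative, meaning that $P(\theta,m)=P(\theta',m)$ and $D_i(m)>0$ imply $\theta_i=\theta_i'$. For every prior and every display that shows the counts,
\[
\frac1T\sum_{t<T}\sum_{i=1}^n\E\big[D_i(m_t)\,|\theta_i-m_{t,i}|\big]\longrightarrow0 .
\]
If in addition every $D_i$ is everywhere positive, then the market learns and $v_t\to0$.
\end{corollary}
\begin{proof}
Use $\Phi(\nu)=\sum_iD_i(m_\nu)\int|\theta_i-m_{\nu,i}|\,d\nu$. If all $D_i$ are positive, stationary beliefs are point masses. These are adequate, and we may take $\Phi(\nu)=\int|\theta-m_\nu|^2\,d\nu$.
\end{proof}

\paragraph{A rate of convergence.} Replacing (C) by Lipschitz bounds turns \eqref{eq:improve} into a recursion, which the next lemma solves.

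\begin{lemma}\label{lem:recursion}
Let $\alpha,K',C>0$. Suppose that numbers $e_t\geq 0$ satisfy $r_t\le K'e_t$ and $r_t+\alpha e_t\le\bar r_t+C/t$ for all $t\ge1$. Then $e_t\le 3(r_0+C)\alpha^{-1}t^{-\gamma}$, where $\gamma=\alpha/(\alpha+K')$.
\end{lemma}
\begin{proof}
Let $R_t=t\bar r_t+C$, so that $r_t+\alpha e_t\le R_t/t$. Then $r_t\le(1-\gamma)R_t/t$, and $R_{t+1}=R_t+r_t\le(1+\frac{1-\gamma}t)R_t$. Hence $R_t\le R_1\exp((1-\gamma)(1+\log t))\le 3R_1t^{1-\gamma}$. Finally $e_t\le R_t/(\alpha t)$.
\end{proof}

\begin{theorem}\label{thm:rate}
Assume (A1), and suppose that there are $K,\kappa>0$ such that
\[
|P(\theta,x)-P(\theta,y)|^2\le K\,B(x,y),\qquad |P(\theta,x)-P(\theta',x)|^2\ge\kappa\,|\theta-\theta'|^2
\]
for all $\theta,\theta'\in Q$ and $x,y\in[0,1]^n$. Then $v_t$ and $r_t$ are $O(t^{-\gamma})$ for some $\gamma\in(0,1)$, uniformly over priors and over displays that show the counts.
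\end{theorem}
\begin{proof}
A variance is half the mean squared distance between two independent copies. So $\kappa v_t\le\E\,\Psi(\nu_t)$, and \eqref{eq:psi} gives $\kappa v_t\le2/t+2K\beta_t$. With $\alpha=\kappa/(4K)$ this reads $\beta_t\ge2\alpha v_t-1/(Kt)$. Also $\sqrt{v_t/t}\le\alpha v_t+1/(4\alpha t)$. Substituting both in \eqref{eq:improve} gives $r_t+\alpha v_t\le\bar r_t+C/t$, with $C=1/K+1/(4\alpha)$.

Next, $|D(x)-D(y)|^2\le|\calO|K\,B(x,y)$ and $B(x,y)\le|D(x)-D(y)|\,|x-y|$. Hence $B(x,y)\le|\calO|K|x-y|^2$, and so $r_t\le|\calO|Kv_t$. Apply Lemma~\ref{lem:recursion} with $e_t=v_t$.
\end{proof}

For example, take any of the logit markets of Proposition~\ref{prop:examples}(c). Let a buyer of product $i$ like it with probability $g(\theta_i+\tau_i-\pi_i)$, where $g'$ is positive, continuous and bounded. The first hypothesis holds because $P$ is Lipschitz in $m$ and $W$ is strongly convex on $[0,1]^n$. The second holds because the probability of a like for $i$ has a positive continuous derivative in $\theta_i$.

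\begin{corollary}\label{cor:pricing}
In a random utility market, no policy for posting prices and disclosing information about $\theta$ earns more than $\E\,\Pi(\theta)$ in expectation in any period. Myopic pricing from the counts earns $\E\,\Pi(\theta)-r_t$ in period $t$. Its total loss over $T$ periods is $o(T)$ if it satisfies (A2) and (iii), and $O(T^{1-\gamma})$ if it satisfies the hypotheses of Theorem~\ref{thm:rate}.
\end{corollary}
\begin{proof}
Let $m$ be the mean of $\theta$ given everything the buyer is shown, prices included. Her taste is private and independent of this information, so the expected profit is at most $\E\,\Pi(m)$. Since $\Pi$ is convex, this is at most $\E\,\Pi(\theta)$. Myopic pricing earns $\E\,\Pi(m_t)$ and has $W=\Pi$. The bounds on $r_t$ were proved above.
\end{proof}

By comparison, a static price under which the market learns earns $\E[(\pi-c)\cdot\nabla G(\theta-\pi)]$ per period in the limit. Its loss is linear in $T$ unless the same $\pi$ is optimal for almost every quality.

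\section{Success and Failure of Learning from Ratings}\label{sec:ratings}

We now take one product. Buyer $t$ purchases with probability $D(m_t)$. If she does, she writes a like with probability $h(\theta,m_t)$ and a dislike otherwise, where $h:[0,1]^2\to(0,1)$ is continuous. Let $N_t$ and $\ell_t$ be the numbers of reviews and of likes before time $t$, and let
\[
H(\theta)=h(\theta,\theta).
\]
When the platform \emph{hides the visitors}, we follow \cite{AMMO22} and measure time in reviews. Formally, we set $D\equiv1$ and $S_t=\ell_t$, and we ask whether $m_t\to\theta$. Assumption (A2) then fails whenever there is selection. This section uses neither (A1) nor (A2).

\begin{theorem}\label{thm:ratings}
\begin{itemize}
\item[(a)] Suppose that $h$ is $C^2$, $\partial_mh<0$, $H'>0$ and $D\ge d_0>0$. Then $v_t=O(1/t)$, uniformly over priors and over displays that show the counts. This includes the case of hidden visitors.
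\item[(b)] Suppose that the visitors are hidden and that $h$ is nondecreasing in $\theta\in Q$. If $m_t\to\theta$ in probability, then $H$ is nondecreasing on the support of the prior.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $H(\theta)-h(\theta,m)=-k(\theta,m)(\theta-m)$, where
\[
k(\theta,m)=-\int_0^1(\partial_mh)\big(\theta,m+u(\theta-m)\big)\,du
\]
is positive and $C^1$. Let $\Lambda=\max|\partial_\theta\log k|$, $\eta=\min H'$ and $A=1+\Lambda/\eta$. Put $X_t=N_tH(\theta)-\ell_t$. Fix $\lambda$ with $0<|\lambda|\le1$, and let $M_t=\E e^{\lambda X_t}$ and $t_0=\lceil\Lambda/(\eta|\lambda|)\rceil$. Note that $|\lambda|t_0\le A$.

The increments of $X_t$ lie in $[-1,1]$, and $e^u\le1+u+u^2$ on this interval. Therefore
\[
M_{t+1}\le(1+\lambda^2)M_t-\E\big[D(m_t)\,Y_t\big],\qquad
Y_t=\lambda e^{\lambda(N_tH(\theta)-\ell_t)}\,k(\theta,m_t)\,(\theta-m_t).
\]
Condition on $S_t$, which fixes $N_t$, $\ell_t$ and $m_t$. The factor of $Y_t$ in front of $\theta-m_t$ is then a function of $\theta$. Its derivative has the sign of $\lambda^2N_tH'+\lambda\,\partial_\theta\log k$, which is nonnegative if $N_t\ge t_0$. A nondecreasing function of $\theta$ has nonnegative covariance with $\theta$, so in this case $\E[Y_t\mid S_t]\ge0$.

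If $N_t<t_0$, then $|\lambda X_t|\le A$, and so $|Y_t|\le|\lambda|e^A$. The sum $\sum_t\E[D(m_t)\mathbf 1\{N_t<t_0\}]$ is the expected number of reviews written while $N_t<t_0$, which is at most $t_0$. Unrolling the recursion gives
\[
M_t\le e^{\lambda^2t}(1+Ae^A)\qquad\text{for all }t.
\]
Taking $\lambda=\pm t^{-1/2}$ and using $u^2\le e^u+e^{-u}$, we get $\E X_t^2=O(t)$.

If $N_t>0$, let $\hat\theta\in[0,1]$ be the point where $H$ is closest to $\ell_t/N_t$, so that $|\hat\theta-\theta|\le|X_t|/(\eta N_t)$. Otherwise let $\hat\theta=0$. Chebyshev's inequality for the martingale $N_t-\sum_{s<t}D(m_s)$ gives $\P(N_t<d_0t/2)\le1/(d_0^2t)$. The posterior mean minimizes the squared error, so
\[
v_t\le\E(\hat\theta-\theta)^2\le\frac{4\,\E X_t^2}{\eta^2d_0^2t^2}+\frac1{d_0^2t}=O(1/t).
\]

(b) Here $m_t$ is a function of $(t,\ell_t)$. For $\theta<\theta'$ in $Q$, run the two chains $(\ell_t)$ with the same uniform random variables. When they agree, a like under $\theta$ implies a like under $\theta'$. When they differ, one step cannot reverse their order. Hence $\theta\mapsto\E[\ell_t/t\mid\theta]$ is nondecreasing. If $m_t\to\theta$ in probability, these functions converge to $H$ in $L^1(\mu)$, and almost everywhere along a subsequence. So $H$ is nondecreasing on a set of full measure, and by continuity on the support of $\mu$.
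\end{proof}

The order $1/t$ cannot be improved, even with the full history. Each outcome carries bounded Fisher information about $\theta$, so the van Trees inequality \cite{GL95} gives $v_t=\Omega(1/t)$ for, say, the prior with density $30\theta^2(1-\theta)^2$.

We apply the theorem to reviews based on net utility, as in \cite{IMSZ19,AMMO22}. Consider a random utility market with one product, in which a purchaser writes a like with probability $g(\theta+\tau-\pi)$. Here $g:\R\to(0,1)$ is smooth, $g'>0$, and $g'$ and $g''$ are bounded. Let $\rho$ be the hazard rate of $\tau$.

\begin{corollary}\label{cor:hazard}
\begin{itemize}
\item[(a)] Suppose that $\tau$ has a smooth positive density on $\R$ and $\rho'>0$, as for normal or logistic tastes. Then $v_t=O(1/t)$ under static and under myopic pricing, whether or not the visitors are hidden. With visible visitors, myopic pricing loses $O(\log T)$ over $T$ periods.
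\item[(b)] Suppose that the price $\pi$ is static and that $\rho$ is smooth and positive with $\rho'<0$ on $[\pi-1,\infty)$, as for Pareto tastes whose support contains this interval. With hidden visitors, $v_t\not\to0$ for every prior that is not a point mass. With visible visitors, $v_t\to0$ for every prior.
\end{itemize}
\end{corollary}
\begin{proof}
Let $\pi(m)$ be the price, and let $y(m)=\pi(m)-m$ be the lowest taste that buys. A static price has $y'=-1$. In case (a) the myopic price solves $y+m-c=1/\rho(y)$, so $y'=-1/(1+\rho'/\rho^2)$. Thus always $y'<0$ and $\pi'\ge0$. Since $h(\theta,m)=\E[g(\theta+\tau-\pi(m))\mid\tau\ge y(m)]$, we have
\[
\partial_mh=-\pi'\,\E[g'(\theta+\tau-\pi)\mid\tau\ge y]+y'\rho(y)\big(h-g(\theta+y-\pi)\big)<0 .
\]
With $y=y(\theta)$, we also have $H(\theta)=g(0)+\int_0^\infty g'(u)\exp(-\int_y^{y+u}\rho)\,du$, and so
\[
H'(\theta)=-y'(\theta)\int_0^\infty g'(u)\big(\rho(y+u)-\rho(y)\big)\exp\Big(-\int_y^{y+u}\rho\Big)\,du .
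\]
This is positive in case (a) and negative in case (b). Now apply Theorem~\ref{thm:ratings}, and Corollary~\ref{cor:informative} for the last claim of (b). For the loss in (a), $D$ is Lipschitz on $[0,1]$, so $r_t=O(v_t)=O(1/t)$.
\end{proof}

\section{A Combinatorial Approach to the Speed of Learning}\label{sec:speed}

Let the product be good ($\theta=1$) or bad ($\theta=0$), and keep the visitors hidden. As in \cite{CMX24}, we write $x$ for the probability that it is good, with $0<x_0<1$. Let $x_t(\ell)$ be this probability after $\ell$ likes in $t$ reviews, and let $x_t=x_t(\ell_t)$. The constants $p>q$ of \cite{CMX24} become continuous functions $p(x)=h(1,x)$ and $q(x)=h(0,x)$, with $p(x)>q(x)$. Put $p_0=p(0)$, $p_1=p(1)$, $q_0=q(0)$ and
\[
\KL yz=y\log\frac yz+(1-y)\log\frac{1-y}{1-z}.
\]
With the full history and a bad product, $-\frac1t\log x_t\to\KL{q_0}{p_0}$ almost surely \cite{AMMO22}. We state our result for a bad product too. The other case follows by exchanging good with bad and likes with dislikes.

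\begin{theorem}\label{thm:speed}
Suppose that
\begin{equation}\label{eq:onesided}
p(x)>q(x')\quad\text{whenever }x\ge x' .
\end{equation}
If the product is bad, then almost surely
\begin{equation}\label{eq:bounds}
0<\KL{q_0}{\min p}\le\liminf_{t}\frac{-\log x_t}t\le\limsup_t\frac{-\log x_t}t\le\KL{q_0}{p_0}.
\end{equation}
\begin{itemize}
\item[(a)] \emph{Positive selection.} If $p$ is nondecreasing, then \eqref{eq:onesided} holds automatically and the limit is $\KL{q_0}{p_0}$.
\item[(b)] \emph{Negative selection.} If $p$ and $q$ are nonincreasing, then \eqref{eq:onesided} reads $p_1>q_0$. Define $\xi\in(q_0,p_1)$ and $I$ by $\KL\xi{q_0}=\KL\xi{p_1}=I$. The limit exists and equals
\[
J=\min\big\{\lambda I+(1-\lambda)\KL y{p_0}\ :\ \lambda,y\in[0,1],\ \lambda\xi+(1-\lambda)y=q_0\big\}.
\]
\end{itemize}
\end{theorem}

Strict separation asks for $p(x)>q(x')$ for all pairs $x,x'$, and part (a) shows that it is not needed. The threshold in (b) is sharp, since there is no learning when $p_1<q_0$ by Theorem~\ref{thm:ratings}(b).

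Along the constraint, the objective defining $J$ is convex in $\lambda$, with derivative $2I-\KL\xi{p_0}$ at $\lambda=0$. So the counts are as fast as the full history exactly when $\KL\xi{p_0}\le2I$. For $q_0=0.4$ and $p_1=0.6$, this means $p_0\le0.64$. Also $J>\KL{q_0}{p_1}$ whenever $p_0>p_1$. To see this, replace $p_0$ by $p_1$ in the objective and use convexity.

As we read it, the speed given in \cite{AMMO22} for summary statistics is $\KL{q_0}{p_1}$, which would make the counts faster than the full history under positive selection. In both monotone cases, Theorem~\ref{thm:speed} agrees with that expression only if $p_0=p_1$. The reason is that a good product that ends up with the rating of a bad one has not been believed good all along.

Let $f^1_t(\ell)$ and $f^0_t(\ell)$ be the probabilities of $\ell_t=\ell$ for a good and a bad product. For a good product, $\ell_t$ dominates a binomial variable with parameter $\min p$. The Chernoff bound gives
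\begin{equation}\label{eq:chernoff}
f^1_t(\ell)\le e^{-t\,\KL{\ell/t}{\min p}}\qquad\text{for }\ell/t\le\min p .
\end{equation}

\begin{proof}[Proof of \eqref{eq:bounds} and (a)]
Let $2b=\min_{x\ge x'}(p(x)-q(x'))>0$ and $\phi(x)=b+\max_{x'\le x}q(x')$. The function $\phi$ is continuous and nondecreasing, and $q+b\le\phi\le p-b$. Extend it by constants to $\R$, and apply Lemma~\ref{lem:identity} with $W'=\phi$ and $Z=\ell_t/t$. We have
\[
Z-\bar D_t=\frac1t\sum_{s<t}\big(h(\theta,x_s)-\phi(x_s)\big)+U_t,
\]
where $U_t$ is an average of martingale differences, with $|U_t|\le1$ and $\E U_t^2\le1/(4t)$. The first term is at least $b$ if $\theta=1$ and at most $-b$ if $\theta=0$, so it has the sign of $\theta-x_t$. With $e_t=\E|\theta-x_t|$, we obtain
\[
\bar r_t-r_t\ge\E\big[(b-|U_t|)\,|\theta-x_t|\big]\ge\frac b2e_t-\P\Big(|U_t|>\frac b2\Big)\ge\frac b2e_t-\frac1{b^2t}.
\]
Since $0\le\phi\le1$, we have $r_t\le e_t$, and Lemma~\ref{lem:recursion} gives $e_t=O(t^{-\gamma})$. Hence $\sum_t|\theta-x_t|/t$ is finite almost surely. By Kronecker's lemma, $\frac1t\sum_{s<t}|\theta-x_s|\to0$ almost surely.

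From now on we condition on a bad product. Let $L_t$ be the likelihood ratio, good against bad, of the ordered sequence of the first $t$ reviews in this same market. The increments of $\ell_t$ and $\log L_t$ are bounded, with conditional means $q(x_t)$ and $-\KL{q(x_t)}{p(x_t)}$. The strong law for martingales gives, almost surely,
\begin{equation}\label{eq:slln}
\ell_t/t\to q_0,\qquad t^{-1}\log L_t\to-\KL{q_0}{p_0}.
\end{equation}
The odds $x_t/(1-x_t)$ are a constant multiple of $f^1_t(\ell_t)/f^0_t(\ell_t)$. The event $f^0_t(\ell_t)\le t^{-3}$ has probability at most $(t+1)t^{-3}$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:odds}
\log\frac{x_t}{1-x_t}=\log f^1_t(\ell_t)+O(\log t).
\end{equation}
Condition \eqref{eq:onesided} implies $q_0<\min p$. So \eqref{eq:chernoff}, \eqref{eq:slln} and \eqref{eq:odds} show that $x_t\to0$ and give the lower bound in \eqref{eq:bounds}.

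For the upper bound, note that $\E[L_t\mid\ell_t]=f^1_t(\ell_t)/f^0_t(\ell_t)$. By Markov's inequality, the event $L_t>t^2f^1_t(\ell_t)/f^0_t(\ell_t)$ has probability at most $t^{-2}$, so it occurs finitely often. Now use \eqref{eq:slln}. In case (a) we have $\min p=p_0$, and the two bounds coincide.
\end{proof}

For part (b) we count lattice paths $(s,\ell_s)$ that stay on one side of a line, like those counted by the Catalan quadrilaterals of \cite{CMX24}. A crude estimate is enough. Among the $\binom uj$ paths with $u\ge1$ steps and $j$ likes, at least a fraction $1/u$ stay weakly below the chord joining their endpoints. Indeed, any path can be rotated cyclically to start at its highest point relative to the chord, as in the cycle lemma \cite{DM47}. The same holds above the chord. We combine this with the standard bounds
\begin{equation}\label{eq:types}
\frac{e^{-u\,\KL{j/u}z}}{u+1}\le\binom ujz^j(1-z)^{u-j}\le e^{-u\,\KL{j/u}z}.
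\end{equation}

Call $y\in[0,1]$ \emph{low} if $\max_{\ell\le yt}x_t(\ell)\to0$, and \emph{high} if $\min_{\ell\ge yt}x_t(\ell)\to1$. Suppose that $y$ is low, and consider a piece of path that lies in the cone $\{\ell\le ys\}$ and ends by time $t$. Replacing $p(x_s)$ and $q(x_s)$ by $p_0$ and $q_0$ changes its probability by a factor $e^{o(t)}$, uniformly over such pieces. The analogous statement holds for high $y$. Let $\omega>0$ be a lower bound for $p$, $q$, $1-p$ and $1-q$.

\begin{lemma}\label{lem:front}
In case (b), every $y<\xi$ is low and every $y>\xi$ is high.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove the first claim. The value $0$ is low, because $f^1_t(0)\le(1-p_1)^t$ and $f^0_t(0)\ge(1-q_0)^t$. Fix $\epsilon>0$. It is enough to find $a>0$ such that $y+a$ is low whenever $y\le\xi-\epsilon$ is low.

Take $a<\epsilon$ with $a'=2a/(1-\xi)<1$. Let $yt<\ell\le(y+a)t$, and put $s=\lfloor(1-a')t\rfloor$ and $j=\lfloor ys\rfloor$. For large $t$,
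\[
0\le\ell-j\le at+y(t-s)+1\le t-s,
\]
so $(t,\ell)$ can be reached from $(s,j)$. Consider the paths that reach $(s,j)$ weakly below their chord, and hence inside the low cone, and then follow one fixed route to $(t,\ell)$. They give
\[
f^0_t(\ell)\ge\exp\big(-t\,\KL y{q_0}-a't\log(1/\omega)-o(t)\big).
\]
On the other hand, $f^1_t(\ell)\le\exp(-t\,\KL{y+a}{p_1})$ by \eqref{eq:chernoff}. The difference $\KL y{p_1}-\KL y{q_0}$ is affine and decreasing in $y$, and it vanishes at $\xi$. It is thus bounded below by a positive constant on $[0,\xi-\epsilon]$. By uniform continuity, for small $a$ not depending on $y$, the ratio $f^1_t(\ell)/f^0_t(\ell)$ tends to $0$ uniformly in $\ell$. So $y+a$ is low.
\end{proof}

\begin{proof}[Proof of (b)]
By \eqref{eq:slln} and \eqref{eq:odds}, it suffices to show that $-\frac1t\log f^1_t(\ell)\to J$ along any sequence with $\ell/t\to q_0$. Fix $\epsilon>0$ with $\epsilon<\xi/4$ and $q_0<\xi-\epsilon$.

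We first bound $f^1_t(\ell)$ from above. For a path ending at $(t,\ell)$, let $s\ge0$ be the last time at which $\ell_s\ge(\xi-\epsilon)s$. For large $t$ we have $s<t$, and then $\ell_s$ must equal $j_s=\lceil(\xi-\epsilon)s\rceil$. By \eqref{eq:chernoff}, $f^1_s(j_s)\le e^{-sI}$ when $s\ge1/\epsilon$, and so $f^1_s(j_s)\le e^{I/\epsilon-sI}$ for every $s$. After time $s$ the path stays in a low cone. By \eqref{eq:types},
\[
f^1_t(\ell)\le\sum_s\exp\Big(-sI-(t-s)\,\KL{y_s}{p_0}+o(t)\Big),\qquad y_s=\frac{\ell-j_s}{t-s},
\]
where the sum runs over $s<t$ with $y_s\in[0,1]$. With $\lambda=s/t$, each term satisfies $|\lambda\xi+(1-\lambda)y_s-q_0|\le\epsilon+o(1)$. The objective defining $J$ is continuous on $[0,1]^2$. Letting $t\to\infty$ and then $\epsilon\to0$ gives $\liminf-\frac1t\log f^1_t(\ell)\ge J$.

For the reverse inequality, fix a feasible pair $(\lambda,y)$. It satisfies $\lambda\le q_0/\xi<1$ and $y\le q_0$, and by continuity we may assume $y>0$. Consider the paths made of three pieces.
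\begin{enumerate}
\item The first has $t_1=\lfloor\lambda t\rfloor$ steps and $\lceil(\xi+\epsilon)t_1\rceil$ likes, and stays weakly above its chord. It lies in a high cone.
\item The second consists of $\lceil4\epsilon t/\xi\rceil$ dislikes. For large $t$ it ends in the cone $\{\ell\le(\xi-\epsilon)s\}$.
\item The third goes to $(t,\ell)$ and stays weakly below its chord, hence in that low cone. Its slope is $y+O(\epsilon)+o(1)$, which lies in $(0,1)$ for small $\epsilon$ and large $t$.
\end{enumerate}
Each step of the second piece has probability at least $\omega$. For the other two pieces we use the path count and \eqref{eq:types}. This gives
\[
\limsup_t\frac{-\log f^1_t(\ell)}t\le\lambda\,\KL{\xi+\epsilon}{p_1}+(1-\lambda)\,\KL y{p_0}+O(\epsilon).
\]
Let $\epsilon\to0$ and minimize over $(\lambda,y)$.
\end{proof}

\section{Extension}\label{sec:extension}

We return to the general model and let buyer $t$ also see a private signal $\sigma_t$. Given $\theta$, the signals are i.i.d.\ with a density $\psi(\sigma\mid\theta)$ with respect to some reference measure. We assume that $\psi$ is positive and continuous in $\theta$, and that $\sup_\theta\psi(\cdot\mid\theta)$ is integrable.

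Let $m_{\nu,\sigma}$ be the posterior mean obtained from belief $\nu$ and signal $\sigma$. The public belief $\nu_t$ is still the law of $\theta$ given $S_t$. Now $m_t=m_{\nu_t,\sigma_t}$, and \eqref{eq:model} holds conditionally on $\sigma_0,\dots,\sigma_t$ as well. Draw $\theta$ from $\nu$ and then $\sigma$ from $\psi(\cdot\mid\theta)$. We call $\nu$ \emph{stationary} if $P(\theta,m_{\nu,\sigma})$ is almost surely constant, and \emph{adequate} if $D(m_{\nu,\sigma})=D(\theta)$ almost surely.

\begin{theorem}\label{thm:signals}
With these definitions, Theorem~\ref{thm:main} holds for buyers with private signals.
\end{theorem}
\begin{proof}
The error $\theta-m_t$ is orthogonal to every bounded function of $(S_t,\sigma_t)$, so Lemma~\ref{lem:identity} is unchanged. The two martingale estimates hold for the filtration that includes the signals. This gives Step 1.

Redefine $\Psi(\nu)$ as the variance of $P(\theta,m_{\nu,\sigma})$, and $\Phi_0(\nu)$ as the mean of $B(\theta,m_{\nu,\sigma})$. For each $\sigma$ the map $\nu\mapsto m_{\nu,\sigma}$ is continuous, so both functions are continuous by dominated convergence. Given $S_t$, the pair $(\theta,\sigma_t)$ is drawn as above with $\nu=\nu_t$. Hence \eqref{eq:psi} holds and $\E\,\Phi_0(\nu_t)=r_t$. Step 2 and the first half of Step 3 then apply as written.

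Finally, under a stationary prior $\mu$ the outcomes are again independent of $\theta$, so $\nu_t=\mu$ for all $t$. If $\mu$ is not adequate, the market does not learn.
\end{proof}

This has content even without reviews. Take one product with strictly increasing demand, and suppose that $\E[u(\sigma)\mid\theta]$ is strictly increasing in $\theta$ for some bounded $u$. At a stationary belief, $m_{\nu,\sigma}$ is constant, so $\theta$ and $u(\sigma)$ are uncorrelated. This forces $\nu$ to be a point mass. Hence the fraction of earlier visitors who bought reveals the quality, however weak the signals are. Goeree, Palfrey and Rogers \cite{GPR06} showed that diverse tastes lead to learning when the ordered history of actions is observed. Theorem~\ref{thm:signals} shows that the order can be dropped in this setting too.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
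Let $\chi_y(\tau)\in\R^n$ be the purchase vector of a buyer with taste $\tau$ when $m-\pi=y$. Ties have probability zero. By dominated convergence, $G$ is $C^1$ with $\nabla G(y)=\E\chi_y$, and $P$ is continuous whenever prices are continuous in $m$.

Adding the optimality inequalities of the two choices gives $(\chi_y-\chi_{y'})\cdot(y-y')\ge0$. Outside ties, this is strict whenever the choices differ. Taking expectations, $\nabla G(y)=\nabla G(y')$ implies $\chi_y=\chi_{y'}$ almost surely. So equal demand means that the same tastes buy the same products. This proves (A2) when prices are static or do not affect reviews. Since $G$ is convex, (a) follows.

For (b), write $\Pi(m)=\sup_y\,(m-c-y)\cdot\nabla G(y)$. This is a supremum of affine functions of $m$. So $\Pi$ is convex, and $D(m)=\nabla G(m-\pi^*(m))$ is a subgradient at $m$. Therefore
\[
0\le\Pi(m')-\Pi(m)-D(m)\cdot(m'-m)\le(D(m')-D(m))\cdot(m'-m).
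\]
Since $D$ is continuous, $\Pi$ is differentiable with gradient $D$.

For (c), let $z=D(m)$ and $z_0=1-\sum_{i\ge1}z_i$. Logit demand means that $m_i-\pi_i=\log(z_i/z_0)$. This is the $i$-th partial derivative of $\Gamma_0(z)=\sum_{i=0}^nz_i\log z_i$. The first-order conditions give the markups $\pi_i-c_i=1/z_0$ for the myopic seller and $\pi_i-c_i=1/(1-z_i)$ for competing sellers. In the three regimes we thus have $m-w=\nabla\Gamma(z)$, where $(w,\Gamma)$ is, respectively,
\[
(\pi,\ \Gamma_0),\qquad(c,\ \Gamma_0-\log z_0),\qquad\Big(c,\ \Gamma_0-\sum_{i\ge1}\log(1-z_i)\Big).
\]
Each $\Gamma$ is smooth with positive definite Hessian on the open simplex. At every boundary point, either $\Gamma$ is infinite or its derivative toward the interior is $-\infty$. So $W(m)=\max_z\{(m-w)\cdot z-\Gamma(z)\}$ has a unique maximizer, which is interior and solves $m-w=\nabla\Gamma(z)$. By the inverse function theorem, $W$ is smooth, with gradient $D$ and Hessian $(\nabla^2\Gamma)^{-1}$. In particular, prices are smooth in $m$ and $D$ is injective, which gives (A2).
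\end{proof}

\end{document}
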